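# Rounding LP relaxations of three-dimensional precedence constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove rounding guarantees for precedence constrained production scheduling when the precedences are induced by a convex cone in $\mathbb R^3$ or, more generally, act between the columns of a planar layout. Tonnages and topography are arbitrary, and slopes are respected exactly. For one period, nonnegative data and a fixed number of knapsack constraints, we give a polynomial-time approximation scheme that violates no constraint. For any number of periods we determine, up to a constant factor, the worst-case change in the side constraints that an integer schedule needs in order to match the nonnegative, discounted revenue of a fractional one. Under the Exponential Time Hypothesis the scheme extends neither to four dimensions nor, for general planar layouts, to two periods.

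## 1 Introduction

Bienstock and Zuckerberg [BZ10] showed how to solve the LP relaxation of very large open pit scheduling problems. Their motivation was the empirical observation that this relaxation is often nearly tight. No such statement holds for general precedence graphs, where one period and one knapsack constraint already encode the densest subgraph problem. A guarantee must therefore use some property of mines.

We show that three-dimensionality is such a property. The blocks of a mine are stacked in columns, and the columns are laid out in the plane. We prove that, in consequence, a pit that is much heavier than the cone above each of its blocks is the union of two substantially lighter pits with little overlap, whatever the block weights are. Alternating such splits with Carathéodory's theorem turns a fractional schedule into an integer one.

Our main result is a polynomial-time approximation scheme for choosing a pit of maximum nonnegative revenue under a fixed number of capacity constraints. In particular, the partially ordered knapsack problem has such a scheme on orders of dimension three, given with their coordinates. A scheme was known in dimension two, and in dimension four no constant factor is achievable under the Exponential Time Hypothesis (ETH).

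We also obtain two guarantees for the multiperiod relaxation with nonnegative, discounted revenue. The first is a tight square-root bound on the error in the side constraints. The second says that, with one facility, stationary capacities and the usual early-start preprocessing, enlarging $k$ capacities by a factor $O(k)$ suffices to match the LP.

## 2 Definitions and Preliminaries

### 2.1 The Scheduling Problem

Let $G=(\mathcal N,\mathcal A)$ be an acyclic digraph on $n$ nodes, also called blocks. An arc $(i,j)$ means that $i$ requires $j$. The *cone* $C(i)$ is the set of nodes reachable from $i$, including $i$, and $C(Q)=\bigcup_{i\in Q}C(i)$. A set $S$ is a *closure* if $C(S)=S$. For a vector $w$ we write $w(S)=\sum_{j\in S}w_j$.

**Definition 1** *Given $T$ periods and $F$ facilities, a* plan *is a vector $x=(x_{j,t,f})\ge 0$ whose cumulative sums $Y_{j,t}=\sum_{t'\le t}\sum_f x_{j,t',f}$ satisfy*

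$$Y_{i,t}\le Y_{j,t}\quad \forall (i,j)\in\mathcal A,\ 1\le t\le T,\qquad\qquad Y_{j,T}\le 1\quad\forall j\in\mathcal N. \tag{1}$$

*A* schedule *is a 0/1 plan. The* support *of a plan is the closure $\{j:Y_{j,T}>0\}$. A* revenue vector *is a vector $p\ge0$ with $p_{j,t,f}\ge p_{j,t+1,f}$ for all $j,f$ and $t<T$.*

The relaxation in [BZ10] optimizes a linear function over plans subject to side constraints $Dx\le d$. We separate revenue from costs, and treat costs as rows of $D$. When $T=F=1$, schedules are the incidence vectors of closures.

Every plan is an explicit convex combination of polynomially many schedules within its support. To see this, order the pairs $(t,f)$ lexicographically and draw $\alpha$ uniformly from $(0,1]$. Assign $j$ to the first pair, if any, at which the partial sum of $x_{j,\cdot,\cdot}$ reaches $\alpha$. This is the change of variables of [BZ10, Lemma 3].

### 2.2 Background

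#### 2.2.1 Three-dimensional precedences

**Definition 2** *$G$ is* columnar *if it is given with a partition of $\mathcal N$ into directed paths, called* columns, *such that the simple undirected graph $H$ obtained by contracting each column is planar.*

A block model whose arcs run within a column or between side-adjacent columns is columnar, even if the slopes vary with position and rock type. Reversing all arcs preserves the property. The other standard description of slopes is also covered.

**Lemma 3** *Let $K\subset\mathbb R^3$ be a convex cone with $K\cap(-K)=\{0\}$. On a finite set $\mathcal P\subset\mathbb Q^3$, let $i$ require $j$ when $j-i\in K$. From $\mathcal P$ and this relation one can construct, in polynomial time, a columnar graph containing $\mathcal P$ whose reachability relation on $\mathcal P$ is the given one.*

*Proof.* We may assume that two distinct points are comparable. Call the direction of their difference in $K$ "up". Join every comparable pair by a segment, and project vertically to a plane. Let $V$ consist of the projections of $\mathcal P$ and of every point that is the unique intersection of two projected segments.

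The nodes are the points of $\mathcal P$ and all points of nonvertical segments that lie over $V$. Join consecutive nodes along each segment in its direction in $K$, and along each vertical line upwards. The vertical lines give the columns. Their contraction is the subdivided projection, which is a plane graph. Comparable points of $\mathcal P$ are joined by a directed path. Conversely, every arc is a nonzero vector of $K$, so the graph is acyclic and creates no new comparabilities. ■

The added nodes receive zero data. A plan extends to them by taking, for each $t$, the largest $Y_{i,t}$ over the points $i\in\mathcal P$ that require the node. Circular and pyramidal cones $K$ give the usual slope constraints. An orthant gives all partial orders of dimension three.

#### 2.2.2 Previous work

The algorithm of [BZ10] is analyzed and extended in [MEGMQR18]. Rounding heuristics appear in [CEGMR12], and preprocessing and cutting planes in [BBFF10] and [REGMM20]. These papers assess the integrality gap computationally.

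The partially ordered knapsack problem is strongly NP-hard [JN83]. It has fully polynomial approximation schemes on trees [JN83] and on two-dimensional orders [KS07]. A geometric relative asks to delete a given number of ranges so as to expose as many points as possible. It has an approximation scheme for translates of one rectangle [KSS19].

We use several established ideas. Corollary 11 below is a combinatorial relative of three-dimensional shallow cuttings [M92], which were combined with planar separators in [HKS16]. Its recursion is that of [F87]. Lemma 10 is the sampling argument of Clarkson and Shor [CS89].

The separator step in Theorem 8 is a weighted form of the $O(\sqrt m)$ separator theorem for string graphs with $m$ edges. For that theorem see [FP10], [M14], [L17] and [DRSW26]; an error in [L17] is noted in [BJL25]. We claim no novelty for this step. We include a proof because we need a weighted, algorithmic version. The proof uses the layering of [LT79] and a parity argument in the manner of [G10].

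Finally, using basic solutions to leave few fractional components is the Shapley–Folkman argument [AE76], and enumerating heavy items is standard for knapsack problems [FC84].

## 3 Our results

All input is rational and all algorithms are deterministic. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Theorem 4** *Fix $k$. We are given a columnar graph, vectors $a^r,p^r\in\mathbb R_+^{\mathcal N}$ and numbers $b_r,\tau_r\ge0$ for $1\le r\le k$, and $0<\epsilon<1$. Suppose that some closure $S^*$ satisfies $a^r(S^*)\le b_r$ and $p^r(S^*)\ge\tau_r$ for all $r$. In time $n^{O_k(1/\epsilon^3)}$ times a polynomial in the input length, we can find each of the following:*

*(a) a closure $S$ with $a^r(S)\le(1+\epsilon)b_r$ and $p^r(S)\ge\tau_r$ for all $r$;*

*(b) a closure $S$ with $a^r(S)\le b_r$ and $p^r(S)\ge(1-\epsilon)\tau_r$ for all $r$.*

**Note:** Trying powers of $1+\epsilon$ as the objective value gives two approximation schemes with exactly feasible output. Part (b) maximizes revenue under $k$ capacities, and part (a) minimizes tonnage under $k$ production targets. Mining cost can be treated as one more capacity. The loss in net profit is then $O(\epsilon)$ times the revenue of the optimal pit.

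For two or more capacities, an exponent that grows with $1/\epsilon$ is unavoidable unless $\mathrm{FPT}=\mathrm{W}[1]$, even without precedences [KS10]. Theorem 4 also covers the exposure problem for disks of arbitrary radii: place the points at height zero and each disk at (center, radius), and use a circular cone.

The next result holds for any number of periods and for side constraints of any sign.

**Theorem 5** *Let $G$ be columnar and let $D$ have $q$ rows. Let $w_j$ be at least the $\ell_1$ norm of every column $(j,t,f)$ of $D$. Let $p^1,\dots,p^k$ be revenue vectors, where $k=1$ or $F=1$. Suppose that the plan $x$ has support $S$ with $w(S)=W$, and that $w(C(i))\le\Gamma$ for all $i\in S$, where $\Gamma>0$. Then in polynomial time we can find a schedule $\hat x$, supported in $S$, with*

$$p^r\cdot\hat x\ \ge\ p^r\cdot x\quad(1\le r\le k),\qquad\qquad \|D\hat x-Dx\|_1=O\Big(\sqrt{(q+k)\,\Gamma\,W}\Big). \tag{2}$$

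**Comment:** Suppose that $k=1$, $q=O(T)$ and $W=TM$, so that $M$ is the tonnage per period. The total error is then an $O(\sqrt{\Gamma/M})$ fraction of $W$, independently of the numbers of blocks and periods. Our constants are large, so (2) describes how the error scales and does not predict the gaps seen on particular data sets.

In a deep mine $\Gamma$ may exceed $M$. The following result does not need light cones.

**Theorem 6** *Let $G$ be columnar, $F=1$ and $p\in\mathbb R_+^{\mathcal N}$. Suppose that every period has the same $k$ capacity constraints $\sum_j a^r_jx_{j,t}\le b_r$, where $b_r>0$ and $0\le a^r_j\le b_r$. Let $x$ be a feasible plan that obeys the early-start rule: $x_{j,t}=0$ whenever $a^r(C(j))>tb_r$ for some $r$. In polynomial time we can find a schedule that uses $O(k)b_r$ of each resource $r$ per period and, by the end of every period, has collected at least as much $p$ as $x$ has.*

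By summation by parts, this schedule matches the revenue of $x$ under every nonincreasing, nonnegative discount sequence. Our last result marks the limits of the others.

**Theorem 7** *(a) The bound (2) is tight. For every $q$ and every even $m$ there is an instance with a circular cone, $T=F=k=1$, $\Gamma=2$ and $W=qm^2$, in which matching the revenue forces an error of at least $\sqrt{qW}/10$.*

*(b) For orders induced by an orthant of $\mathbb R^4$, Theorems 5 and 6 are false. Under ETH, maximizing revenue over the closures of such an order under one knapsack constraint has no polynomial-time constant-factor approximation, even if the capacity may be exceeded by a constant factor.*

*(c) The same hardness holds for columnar graphs with $T=2$, $F=1$ and three packing constraints.*

The graphs in (c) use the full freedom of Definition 2. We leave open whether Theorem 4 extends to several periods when the order is induced by a single cone in $\mathbb R^3$.

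## 4 Splitting a Closure

In this section $G$ is columnar, $w\ge0$, and $S$ is a closure with $w(C(i))\le\Gamma$ for all $i\in S$, where $\Gamma>0$. Put $W=w(S)$ and $\kappa=2\cdot10^6$.

**Theorem 8** *If $W\ge\kappa\Gamma$, then in polynomial time we can write $S=S_1\cup S_2$, where $S_1$ and $S_2$ are closures with*

$$w(S_1),\,w(S_2)\le\tfrac45W,\qquad w(S_1\cap S_2)\le54\sqrt{\Gamma W}.$$

We first show that few pairs of blocks share a cone.

**Lemma 9** *For every $R\subseteq\mathcal N$, at most $4|R|$ two-element sets have the form $C(i)\cap R$.*

*Proof.* Call $r\in R$ a *top* element if $C(r)\cap R=\{r\}$. We label every node $i$ with $C(i)\cap R\ne\emptyset$, treating each node after the other nodes of its cone. A top element is its own label. Any other such node has a labeled out-neighbor. It copies the label of one, choosing its successor in its own column if that node is labeled.

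The label of $i$ lies in $C(i)\cap R$. If a node is labeled, then its predecessor in the column is labeled, is not a top element, and copies its label. Hence all labeled nodes of a column have the same label. Following the arcs along which labels were copied shows that the columns with a given label are connected in $H$. Contract these classes and delete the unlabeled columns. This gives a planar graph $H'$ with at most $|R|$ vertices, and so at most $3|R|$ adjacent pairs.

Now let $C(i)\cap R=\{r,r'\}$. If one of the two, say $r$, is not a top element, then the pair equals $C(r)\cap R$. There are at most $|R|$ such pairs. Otherwise take directed paths from $i$ to $r$ and to $r'$. Every node on them is labeled $r$ or $r'$, and both labels occur. So some arc joins the two classes, and $rr'$ is an edge of $H'$. ■

Let $V$ be the set of nodes of $S$ with positive weight. For $j,j'\in V$, possibly equal, write $j\sim j'$ if both lie in $C(i)$ for some $i\in S$. Let $J$ be the resulting graph on $V$, and put $\deg(j)=\sum_{j'\sim j}w_{j'}$.

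**Lemma 10** $\ \sum_{j\in V}w_j\deg(j)\le33\,\Gamma W$.

*Proof.* Put each $j\in V$ into $R$ independently with probability $w_j/(2\Gamma)$. If $j\neq j'$ lie in $C(i)$ with $i\in S$, then

$$\Pr\big[C(i)\cap R=\{j,j'\}\big]\ \ge\ \frac{w_jw_{j'}}{4\Gamma^2}\Big(1-\frac{w(C(i))}{2\Gamma}\Big)\ \ge\ \frac{w_jw_{j'}}{8\Gamma^2}.$$

Fix one such $i$ for each adjacent pair. By Lemma 9 these probabilities sum to at most $4\,\mathbb E|R|=2W/\Gamma$. So the sum of $w_jw_{j'}$ over unordered adjacent pairs of distinct nodes is at most $16\Gamma W$. The terms with $j=j'$ contribute at most $\Gamma W$. ■

*Proof of Theorem 8.* For $j\in V$, let the *region* $H_j$ be the set of columns containing a node $i\in S$ with $j\in C(i)$. It is connected in $H$, because every node on a path from $i$ to $j$ lies in $S$ and has $j$ in its cone. The cones along a column are nested. It follows that $H_j$ meets $H_{j'}$ exactly when $j\sim j'$, and that the regions containing any one column have total weight at most $\Gamma$.

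Choose a rational $\Lambda>0$ with $33\Gamma W\le\Lambda^2\le36\Gamma W$. We construct $X\subseteq V$ with $w(X)\le9\Lambda$ such that every component of $J-X$ weighs at most $3W/4$. We stop as soon as this holds.

**Step 1: large degrees.** Put into $X$ all $j$ with $\deg(j)>\Lambda$. By Lemma 10 they weigh at most $\Lambda$. Let $J'$ be the remaining component of weight more than $3W/4$.

**Step 2: two levels.** Fix a root in $J'$ and give each node $j$ the length $\deg(j)$. Let $\delta(j)$ be the length of a shortest path in $J'$ from the root to $j$, counting both ends. Put $I_j=[\delta(j)-\deg(j),\,\delta(j)]$. Adjacent nodes of $J'$ have intersecting intervals.

Let $X(\theta)=\{j\in J':\theta\in I_j\}$. By Lemma 10, $\int w(X(\theta))\,d\theta\le\Lambda^2$. Let $\theta_0$ be a weighted median of $\delta$. There are $\theta_1\in[\theta_0-\Lambda,\theta_0]$ and $\theta_2\in[\theta_0,\theta_0+\Lambda]$ such that $X(\theta_1)$ and $X(\theta_2)$ each weigh at most $\Lambda$. Add both sets to $X$.

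Each remaining interval lies below $\theta_1$, above $\theta_2$, or inside $(\theta_1,\theta_2)$. No edge joins two of these classes, and the first two weigh at most $W/2$ each. Call the third class $Z$. We may assume $w(Z)>3W/4$.

**Step 3: a closed walk.** Let $U=\{j\in J':\delta(j)<\theta_2\}$, which contains $Z$ and the root. The subgraph of $H$ induced by $\bigcup_{j\in U}H_j$ has at least three vertices, since $w(Z)>2\Gamma$. Add edges to make it a triangulation of the sphere, and fix a vertex $v_0$ in the region of the root.

For each vertex $v$, choose $j\in U$ with $v\in H_j$ and a shortest path $j_0,\dots,j_s=j$ from the root. Then choose a walk $P_v$ from $v_0$ to $v$ inside $H_{j_0}\cup\dots\cup H_{j_s}$. We claim that

$$w\big(\{z\in Z: H_z\text{ meets }P_v\}\big)\le3\Lambda. \tag{3}$$

Each such $z$ satisfies $z\sim j_l$ for some $l$. Then $I_{j_l}$ meets $(\theta_1,\theta_2)$, and so lies in $[\theta_1-\Lambda,\theta_2]$. The intervals along a shortest path have disjoint interiors. Hence the degrees of these nodes $j_l$ sum to at most $3\Lambda$, which proves (3).

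Place the weight of each $z\in Z$ on one triangle incident with a vertex of $H_z$. A triangle receives at most $3\Gamma$. For an edge $e=uv$, the sum $P_u+e+P_v$ modulo 2 has even degree at every vertex. It is therefore the boundary of exactly two complementary sets of triangles. Let $\Phi_e$ be the lighter one.

Some $\Phi_e$ weighs at least $w(Z)/3-\Gamma$. Suppose not, and let $\Delta$ be a triangle with sides $e,e',e''$. The set $\Phi_e+\Phi_{e'}+\Phi_{e''}$, taken modulo 2, has the same boundary as $\Delta$. It weighs less than $w(Z)-3\Gamma$, so it is not the complement of $\{\Delta\}$. Hence it equals $\{\Delta\}$. Sum this identity over all triangles. Every edge occurs twice, so the left side is empty, while the right side is the set of all triangles. This is a contradiction.

Take such an edge $e=uv$, and add to $X$ all $z\in Z$ whose region meets $P_u$ or $P_v$. By (3) this adds weight at most $6\Lambda$. For any component of $J[Z\setminus X]$, the union of its regions is connected and avoids every vertex of the closed walk. So the triangles incident with that union lie all in $\Phi_e$ or all outside it. The component therefore weighs at most $\frac23W+\Gamma\le\frac34W$.

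**The two closures.** Divide the components of $J-X$ into two groups $V_1,V_2$ of weight at most $3W/4$ each. To do so, add components to $V_1$ in decreasing order of weight until it weighs at least $W/4$ or none remain. Put

$$S_h=\{i\in S:\ C(i)\cap V\subseteq V_h\cup X\},\qquad h=1,2.$$

Both sets are closures. They cover $S$, because each $C(i)\cap V$ is a clique of $J$. Finally, $w(S_1\cap S_2)\le w(X)\le54\sqrt{\Gamma W}\le W/20$, and $w(S_h)\le\frac34W+w(X)\le\frac45W$. Every step takes polynomial time. ■

**Corollary 11** *Let $B\ge\kappa\Gamma$. Starting from $S$, repeatedly use Theorem 8 to split a current set of weight more than $B$. At all times the current sets have total weight at most $(1+\sqrt{\kappa\Gamma/B}\,)W\le2W$, and there are at most $\max\{1,10W/B\}$ of them.*

*Proof.* Splitting a set of weight $u$ multiplies its contribution to the total by at most $1+54\sqrt{\Gamma/u}$. By induction on the tree of splits, the total is at most $W$ times the largest product of these factors along a path from the root. Along such a path the weights $u$ exceed $B$, and each is at most $4/5$ of the previous one. So the product is at most

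$$\exp\Big(\frac{54\sqrt{\Gamma/B}}{1-\sqrt{4/5}}\Big)\le\exp\big(520\sqrt{\Gamma/B}\,\big)\le1+\sqrt{\kappa\Gamma/B}.$$

Each part of a split weighs at least $u/5>B/5$, which gives the count. ■

Since $W\le n\Gamma$, the process ends after at most $n$ splits.

## 5 Rounding the Relaxation

The restriction of a schedule to a closure is again a schedule. We can therefore let each part of a split keep its own copy of the shared blocks, and round the parts independently. Only the parts that remain fractional need further splitting.

*Proof of Theorem 5.* A *piece* consists of a closure $P\subseteq S$, a subset of $P$ that the piece *owns*, and a convex combination $x^P$ of schedules supported in $P$. It is *fractional* if the combination has more than one term. The owned sets will always partition $S$. We track $q'=q+k$ totals: the *load* $\sum_P Dx^P$ and, for each $p^r$, the revenue that the pieces earn on the blocks they own.

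We use two operations.

To *split* a piece, apply Theorem 8 to get $P=P_1\cup P_2$, and restrict its schedules to each part. The owned blocks in $P_1$ go to the first part and the others go to the second. Revenues do not change, and the load changes by at most $w(P_1\cap P_2)$ in $\ell_1$ norm.

To *reduce*, regard the coefficients in the fractional pieces as nonnegative variables. Impose one convexity equation per piece and $q'$ equations that preserve the totals, and pass to a basic solution. Each piece needs at least one positive variable, so at most $q'$ pieces remain fractional.

Put $B_\ell=(4/5)^\ell W$.

> **Rounding Algorithm**
>
> 1. Start with the single piece $S$, which owns $S$ and carries $x$. Set $\ell=0$.
> 2. While $B_{\ell+1}\ge\kappa\Gamma$: split every fractional piece heavier than $B_{\ell+1}$, reduce, and increase $\ell$ by one.
> 3. In each remaining fractional piece, mine every block in period 1, at a facility of highest revenue.
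> 4. Mine each block in the earliest period, if any, in which some piece mines it. Use the owner's facility if the owner mines the block, and any facility otherwise.

*Feasibility and revenue.* If a piece mines $i$ by period $t$, then it mines all of $C(i)$ by period $t$. So the output $\hat x$ is a schedule. Step 2 preserves the revenues. Step 3 does not decrease them, since $k=1$ or $F=1$. In Step 4 each block earns at least what it earned for its owner, because revenue is nonnegative and nonincreasing in time.

*Error.* At the start of round $\ell$ there are at most $q'$ fractional pieces, each of weight at most $B_\ell$. By Corollary 11 with $B=\kappa\Gamma$, all pieces together weigh at most $2W$. So round $\ell$ splits at most $\min\{q',2W/B_{\ell+1}\}$ pieces. The total overlap $\Omega$ of all splits satisfies

$$\Omega\ \le\ \sum_\ell54\sqrt{\Gamma B_\ell}\,\min\Big\{q',\frac{5W}{2B_\ell}\Big\}\ =\ O\big(\sqrt{q'\Gamma W}\big),$$

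since the terms decrease geometrically on both sides of $B_\ell\approx W/q'$. Step 2 changes the load by at most $\Omega$.

The pieces treated in Step 3 weigh at most $\min\{2W,\frac54\kappa q'\Gamma\}=O(\sqrt{q'\Gamma W})$ in total. That step changes the load by at most twice this amount.

In Step 4, let $m_j$ be the number of pieces containing $j\in S$, so that $\sum_j(m_j-1)w_j=\Omega$. If $m_j=1$, block $j$ contributes the same vector to the load and to $D\hat x$. Otherwise the two contributions differ by at most $(m_j+1)w_j\le3(m_j-1)w_j$. This adds at most $3\Omega$, and (2) follows.

There are $O(\log n)$ rounds. The matrices used in the reductions consist of totals of 0/1 schedules, so each round adds only polynomially many bits to the common denominator of the coefficients. The algorithm therefore runs in polynomial time. ■

### 5.1 Applying the rounding

The support of an LP solution can be much heavier than the tonnage it actually mines. The next lemma removes the dependence on the support.

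**Lemma 12** *Let $G$ be columnar and $T=F=1$. Let $a^r,p^r\ge0$ for $1\le r\le k$, and put $w=\sum_ra^r$. Let $x$ be a plan with $w\cdot x\le W$ and with $w(C(i))\le\Gamma$ on its support, where $0<\Gamma\le W$. In polynomial time we can find a closure $S$ within the support of $x$ such that, for all $r$,*

$$p^r(S)\ge p^r\cdot x,\qquad a^r(S)\le a^r\cdot x+O\big(k\,\Gamma^{1/3}W^{2/3}\big).$$

*Proof.* Let $\eta=\frac12(\Gamma/W)^{1/3}$. We will include the closure $L=\{j:x_j>1-\eta\}$ in $S$. Raising $x$ to 1 on $L$ adds weight at most $\eta\,w(L)\le2\eta W$, which is within the allowed error. We may therefore set all data to zero on $L$ and replace $x$ by $\min\{x,1-\eta\}$. Then $x=\sum_P\lambda_P\mathbf 1_P$, where the sets $P$ are the upper level sets of $x$ and $\sum_P\lambda_P\le1-\eta$.

Put $B=\kappa W/\eta$. By Corollary 11, cover each $P$ by closures of weight at most $B$, and give each of them the coefficient $\lambda_P$. The new coefficients sum to at most

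$$\sum_P\lambda_P\big(1+10\,w(P)/B\big)\le1-\eta+10\eta/\kappa\le1.$$

So the new combination is a plan $x'\ge x$, and $w\cdot(x'-x)\le\sqrt{\kappa\Gamma/B}\;W\le\sqrt{\Gamma W}$.

Pass to a basic solution that preserves the sum of the coefficients and the $2k$ values $a^r\cdot x'$ and $p^r\cdot x'$. It uses at most $2k+1$ closures, so its support weighs at most $(2k+1)B$. Apply Theorem 5 to it, with the vectors $a^r$ as the rows of $D$. The further error is $O(k\sqrt{\Gamma B})=O(k\,\Gamma^{1/3}W^{2/3})$. ■

*Proof of Theorem 4(a).* Scale every row with $b_r>0$ so that $b_r=1$, and let $w$ be the sum of these rows. Then $w(S^*)\le k$. Put $\gamma=c\,\epsilon^3/k^5$ for a small absolute constant $c>0$.

Start with $Q=\emptyset$. While some $i\in S^*$ has $w(C(i)\setminus C(Q))>\gamma$, add $i$ to $Q$. Each addition increases $w(C(Q))$ by more than $\gamma$, and $C(Q)\subseteq S^*$. So the final set has $|Q|\le k/\gamma$.

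The algorithm tries every set $Q$ of at most this size. With $L=C(Q)$, it looks for a plan $x$ satisfying

$$a^r\cdot x\le b_r,\quad p^r\cdot x\ge\tau_r\quad\forall r,\qquad x=1\text{ on }L,\qquad x_i=0\ \text{ if }\ w(C(i)\setminus L)>\gamma. \tag{4}$$

This is a linear program of the kind solved in [BZ10]. For the set $Q$ constructed above, $\mathbf 1_{S^*}$ is feasible.

Given any solution of (4), set the scaled rows to zero on $L$ and apply Lemma 12 to them, with $\Gamma=\gamma$ and $W=k$. Output the union of the resulting closure with $L$. It meets every target $\tau_r$. It exceeds each positive capacity by at most $O(k\gamma^{1/3}k^{2/3})\le\epsilon$. The rows with $b_r=0$ hold because the output lies in the support of $x$. ■

To avoid any violation we need a nearly optimal solution with spare capacity. There may be none, since one heavy block may be required by all the revenue. We deal with this by guessing the blocks that much of the revenue requires, and then applying Section 4 to the *reversed* graph with revenue as the weight.

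*Proof of Theorem 4(b).* If $p^r(S^*)=0$ for all $r$, the empty closure works. Otherwise let $\pi=\sum_r p^r/p^r(S^*)$ on $S^*$, omitting terms with zero denominator, and let $\pi=0$ elsewhere. Then $1\le\pi(\mathcal N)\le k$. Write $C^-(j)=\{i:j\in C(i)\}$ for the cones of the reversed graph, which is also columnar.

By Lemma 9, a set $R$ shattered by the sets $C^-(j)$ satisfies $\binom{|R|}2\le4|R|$. So these sets have VC-dimension at most 9. We use the net theorem of [HW87]: for a set system of bounded VC-dimension, a probability measure and $0<\rho\le1/2$, some $O(\rho^{-1}\log\rho^{-1})$ points of the support meet every set of measure more than $\rho$.

Put $\Gamma=\epsilon/(\kappa k)$. The net theorem gives $Q\subseteq S^*$, of size $O_k(\epsilon^{-1}\log(2/\epsilon))$, that meets every $C^-(j)$ with $\pi(C^-(j))>\Gamma$. Let $L=C(Q)\subseteq S^*$. Then $\pi(C^-(j))\le\Gamma$ for all $j\notin L$.

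The set $\mathcal N\setminus L$ is a closure of the reversed graph. By Corollary 11 with $B=\epsilon/k$, it is the union of at most $m=\lceil10k^2/\epsilon\rceil$ closures of the reversed graph, each of $\pi$-weight at most $\epsilon/k$. For each $r$, one of them, say $R_r$, satisfies

$$a^r(R_r\cap S^*)\ge a^r(S^*\setminus L)/m.$$

Let $S'=S^*\setminus\bigcup_rR_r$. This is a closure of $G$ that contains $L$. The removed nodes have $\pi$-weight at most $\epsilon$. Hence, for all $r$,

$$p^r(S')\ge(1-\epsilon)\tau_r,\qquad a^r(S'\setminus L)\le\Big(1-\frac1m\Big)\big(b_r-a^r(L)\big). \tag{5}$$

The algorithm tries every $Q$ of the stated size. It sets the vectors $a^r$ to zero on $L$ and runs part (a) with accuracy $1/m$, taking the right-hand sides of (5) as targets and capacities. For the right $Q$ it obtains a closure $S$ with $p^r(S)\ge(1-\epsilon)\tau_r$ and, in the original data,

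$$a^r(S\cup L)\le a^r(L)+\Big(1-\frac1{m^2}\Big)\big(b_r-a^r(L)\big)\le b_r.$$

It returns any set $S\cup L$ that satisfies the inequalities in (b). ■

*Proof of Theorem 6.* Let $w=\sum_ra^r/b_r$. Let $Y^t$ be the cumulative vector of $x$ at period $t$, with $Y^t=Y^T$ for $t>T$. Then $w\cdot Y^t\le kt$, and by the early-start rule every cone in the support of $Y^t$ weighs at most $kt$. Apply Lemma 12 with the single weight vector $w$ and $\Gamma=W=kt$. It gives a closure $S_t$ with $p(S_t)\ge p\cdot Y^t$ and $w(S_t)\le ckt$, for an absolute constant $c$.

List the blocks of $S_1,S_2,S_4,\dots,S_{2^{\lceil\log_2T\rceil}}$ in turn, without repetition, placing each block after those it requires. Mine a block in the first period $t\le T$, if any, for which the list up to and including it weighs at most $4ckt$. Since $w_j\le k$, each period receives weight at most $(4c+1)k$.

If $2^i$ is the least power of two that is at least $t$, then $S_1\cup S_2\cup S_4\cup\dots\cup S_{2^i}$ weighs at most $ck2^{i+1}\le4ckt$. So $S_{2^i}$ is mined by period $t$, and $p(S_{2^i})\ge p\cdot Y^t$. ■

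## 6 Lower Bounds

*Proof of Theorem 7(a).* Place $q$ distant copies of the $m\times m$ integer grid at height 0. Put a block at each grid point, and a block at depth $1/2$ below the midpoint of each grid edge. For the cone $\{(u,z):z\ge\|u\|_2\}$, an edge block requires exactly its two endpoints. Point blocks have weight 1 and no revenue. Edge blocks have revenue 1 and no weight. Row $r$ of $D$ counts the mined points of grid $r$.

The plan $x\equiv1/2$ mines $m^2/2$ points in each grid and earns $q(m^2-m)$. A set of $s$ grid points that meets $y$ rows and $y'$ columns spans at most $(s-y)+(s-y')\le2s-2\sqrt s$ edges. Suppose that a schedule matches the revenue of $x$ and mines $s_r=m^2/2+e_r$ points of grid $r$. Since $e_r$ is an integer, $\sqrt{s_r}\ge m/\sqrt2-|e_r|$. Therefore

$$0\le\sum_r\big(2e_r-2\sqrt{s_r}+m\big)\le4\sum_r|e_r|-(\sqrt2-1)qm.$$

So the error $\sum_r|e_r|$ is at least $qm/10=\sqrt{qW}/10$. ■

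For the remaining parts we use the theorem of [Ma17] that, under ETH, the densest $s$-vertex subgraph problem has no polynomial-time constant-factor approximation.

Given a bipartite graph with both sides indexed by $1,\dots,\nu$, let $e^*$ be the largest number of edges spanned by $s$ vertices from each side. It follows from [Ma17] that one cannot find, in polynomial time, $O(s)$ vertices spanning $\Omega(e^*)$ edges. Otherwise we could apply the algorithm to the bipartite double cover of a graph, project its output, and delete vertices of minimum degree until $s$ remain. Each of these steps loses only a constant factor.

*Proof of Theorem 7(b).* We use the standard four-dimensional embedding of the incidence order of a bipartite graph. Represent a left vertex $a$ by $(a,-a,0,-\nu)$, a right vertex $b$ by $(0,-\nu,b,-b)$, and an edge $ab$ by $(a,-a,b,-b)$. Let a point require those that it dominates in every coordinate. The only precedences are from an edge to its two ends. Give vertices weight 1 and edges revenue 1, and let the capacity be $2s$. This proves the hardness.

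For the complete bipartite graph, the plan $x\equiv\theta$ has weight $2\theta\nu$ and revenue $\theta\nu^2$. A closure with that revenue weighs at least $2\sqrt\theta\,\nu$. For large $\nu$, taking $\theta=1/2$ contradicts (2). Taking $\theta=1/\nu$, one period and capacity 2 contradicts the conclusion of Theorem 6. ■

*Proof of Theorem 7(c).* Create nodes $u_{a0}$ and $v_{0b}$ for the left and right vertices. Create nodes $u_{ab},v_{ab}$ for all $1\le a,b\le\nu$, and nodes $g_{ab},h_{ab}$ for each edge $ab$. For $a,b\ge1$ the arcs are

$$u_{ab}\to u_{a,b-1},\qquad v_{ab}\to v_{a-1,b},\qquad v_{ab}\to u_{ab},$$

and, for each edge $ab$,

$$g_{ab}\to h_{ab}\to u_{ab},\qquad g_{ab}\to v_{ab}.$$

The columns are the pairs $(v_{ab},u_{ab})$, the pairs $(g_{ab},h_{ab})$ and the remaining single nodes. The graph $H$ is a grid with pendant vertices, so $G$ is columnar.

Each $g_{ab}$ has revenue 1 in either period. There are three constraints:

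- at most $s$ nodes $u_{a0}$ are mined in period 1;
- at most $s$ nodes $v_{0b}$ are mined in total;
- no node $h_{ab}$ is mined in period 2.

Given $s$ vertices on each side, consider the edges $ab$ that they span. Mine the cones of their nodes $h_{ab}$ in period 1, and the rest of the cones of their nodes $g_{ab}$ in period 2. This is feasible, so revenue $e^*$ is attainable.

Conversely, suppose that a schedule exceeds the right-hand sides by at most a factor $\lambda$ and mines $g_{ab}$. Then it mines $v_{0b}$. It also mines $h_{ab}$, necessarily in period 1, and hence mines $u_{a0}$ in period 1. Its revenue is therefore at most the number of edges spanned by an explicit set of at most $2\lambda s$ vertices. ■
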